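\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}

\newtheorem{problem}{Problem}
\newtheorem*{problemprime}{Problem $\mathbf{1'}$}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Optimal Transport Through a Toll:\\ A Short Proof by Order of Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the transport of a unit mass, with least kinetic energy, through a toll that limits the flow-rate and whose total capacity over the time window exceeds one. A theorem of Dong, Stephanovitch and Georgiou asserts that an optimal plan exists. For boundedly supported marginals on the line, on opposite sides of the toll, it further asserts that the plan is unique and that origin and destination are monotone functions of the crossing time. We give a short, elementary proof of the full statement, atoms included. When mass is labeled by the order in which it crosses the toll, the problem becomes a strictly convex minimization over one increasing function. In the one-dimensional setting, this reduction also yields a formula for the optimal crossing times.
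\end{abstract}

\noindent\emph{Key words:} Optimal mass transport, flow-rate constraints, quantile functions, rearrangement.

\section{Introduction}\label{sec:intro}

Optimal mass transport asks for the cheapest way to move a given supply onto a given demand. In its classical form it lets any amount of mass pass through a point at once, which a gate, a bridge or a pipe does not allow. A basic model of such a bottleneck is a toll that all the mass must cross, at a rate no greater than a prescribed bound.

Limited capacity has been modeled by congestion costs \cite{CJS} and by upper bounds on the coupling \cite{KM}. The toll model was introduced by Stephanovitch, Dong and Georgiou \cite{SDG}, for marginals on the line that have densities. They reduce the problem to a monotone crossing-time function, obtain existence by a diagonal argument, and pass to a formulation in terms of fluxes for uniqueness. Dong, Stephanovitch and Georgiou \cite{DSG} allow general marginals by treating the crossing time as a third marginal. Their main result, Propositions 1 and 2 of \cite{DSG}, is the subject of this note. Its proof, the only one in this generality that we know of, combines weak compactness of couplings, two applications of the gluing lemma, a cited theorem on monotone rearrangement, and a mixture of two optimal plans. A recent variant on networks \cite{DJK} follows the same route. The mixture step shows that two optimal plans lie on a common graph. When the marginals have atoms this need not determine the crossing times (see Section~\ref{sec:cases}), so a further argument is required.

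The idea of the present proof is to label each particle by the amount of mass $u\in(0,1)$ that crosses the toll ahead of it. Its optimal origin and destination then depend on $u$ alone, and the only unknown is its crossing time $\tau(u)$. The flow-rate bound is a linear inequality on $\tau$, and the cost is strictly convex in $\tau$. Atoms need no separate treatment, since an atom is just an interval of labels. The ingredients are classical. Averaging quantile functions is McCann's displacement interpolation \cite{McCann}, and a density bound is expressed as a convex constraint on monotone maps in, for example, \cite{PW}. The rearrangement step is the Hardy--Littlewood inequality \cite{HLP}, which we prove in full from the Hoeffding--Fr\'echet bound, in the manner of \cite{CSS}. The selection argument for existence is that of \cite{SDG}, applied in the new variable.

Section~\ref{sec:main} states the theorem and contains the entire proof. Section~\ref{sec:cases} uses the reduction to compute the solution in one dimension. Section~\ref{sec:conclusion} compares the argument with the original one.

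\section{Transport through a toll}\label{sec:main}

We recall the two problems of \cite{DSG}, with coordinates chosen so that the toll is at the origin. A particle leaves $x$ at time $0$, crosses the toll at time $t$, and reaches $y$ at time $t_f$, with constant velocity on each leg.

\begin{problem}\label{prob:general}
Let $\mu,\nu$ be probability measures on $\R^n$, and let $r,t_f>0$ satisfy $rt_f>1$. Call a probability measure $\pi(dx,dy,dt)$ on $\R^n\times\R^n\times[0,t_f]$ \emph{admissible} if its $x$- and $y$-marginals are $\mu$ and $\nu$, and its $t$-marginal $\sigma$ satisfies $\sigma\le r\,dt$. Among admissible $\pi$, minimize
\[
J(\pi)=\int\left(\frac{\|x\|^2}{t}+\frac{\|y\|^2}{t_f-t}\right)d\pi\in[0,\infty].
\]
\end{problem}

\begin{problemprime}
This is Problem~\ref{prob:general} with $n=1$, $\mu$ concentrated on $[-M,0)$, and $\nu$ concentrated on $(0,M]$, for some $M<\infty$.
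\end{problemprime}

The constraint on $\sigma$ says that it has a density bounded by $r$. In particular, the times $0$ and $t_f$ carry no mass.

Let $\lambda$ be Lebesgue measure on $(0,1)$, and let $\sharp$ denote push-forward. Every probability measure on $\R$ is the image of $\lambda$ under a non-decreasing function, its quantile function. Replacing $u$ by $1-u$ gives a non-increasing one. We may therefore fix $a,b:(0,1)\to[0,\infty)$ such that
\begin{itemize}
\item $a$ is non-decreasing and $a_\sharp\lambda$ is the law of $\|x\|$ under $\mu$;
\item $b$ is non-increasing and $b_\sharp\lambda$ is the law of $\|y\|$ under $\nu$.
\end{itemize}
A \emph{schedule} is a function $\tau:(0,1)\to[0,t_f]$ with
\begin{equation}\label{eq:schedule}
\tau(v)-\tau(u)\ge\frac{v-u}{r}\qquad\text{whenever }u<v.
\end{equation}
A schedule is strictly increasing, so its values lie in $(0,t_f)$. Its cost is
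\[
K(\tau)=\int_0^1\left(\frac{a(u)^2}{\tau(u)}+\frac{b(u)^2}{t_f-\tau(u)}\right)du.
\]
Two lemmas reduce Problem~\ref{prob:general} to minimizing $K$. The first deals with the constraint and the second with the cost.

\begin{lemma}[Flow-rate]\label{lem:rate}
A non-decreasing $\tau:(0,1)\to[0,t_f]$ satisfies $\tau_\sharp\lambda\le r\,dt$ if and only if it is a schedule.
\end{lemma}

\begin{proof}
Since $\tau$ maps $[u,v]$ into $[\tau(u),\tau(v)]$, the bound gives $v-u\le r(\tau(v)-\tau(u))$. Conversely, by \eqref{eq:schedule}, the preimage of an interval of length $\ell$ has diameter at most $r\ell$. So the bound holds on intervals and, by covering, on all Borel sets.
\end{proof}

\begin{lemma}[Monotonicity]\label{lem:sort}
Let $\pi$ be admissible, let $\tau$ be the quantile function of its $t$-marginal $\sigma$, and let $F(t)=\sigma([0,t])$. Then $\tau$ is a schedule and $J(\pi)\ge K(\tau)$. If $J(\pi)=K(\tau)<\infty$, then
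\begin{equation}\label{eq:graph}
\|x\|=a(F(t))\quad\text{and}\quad\|y\|=b(F(t))\qquad\pi\text{-a.e.}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rate}, $\tau$ is a schedule. Let $(f,g;f^*,g^*)$ stand for either of
\[
\Big(\|x\|^2,\frac1t;\ a^2,\frac1\tau\Big),\qquad
\Big(\|y\|^2,\frac1{t_f-t};\ b^2,\frac1{t_f-\tau}\Big).
\]
In both cases $f^*$ and $g^*$ are monotone in opposite directions. Hence, for $p,q\in\R$, the sets $\{f^*>p\}$ and $\{g^*>q\}$ are intervals at opposite ends of $(0,1)$. Their lengths are $\pi(f>p)$ and $\pi(g>q)$, so
\begin{equation}\label{eq:frechet}
\pi(f>p,\,g>q)\ \ge\ \max\{0,\ \pi(f>p)+\pi(g>q)-1\}\ =\ \lambda(f^*>p,\,g^*>q).
\end{equation}
Integrating over $p,q>0$ gives $\int fg\,d\pi\ge\int f^*g^*\,d\lambda$, by Tonelli's theorem. The two cases add up to $J(\pi)\ge K(\tau)$.

If $J(\pi)=K(\tau)<\infty$, then in both cases \eqref{eq:frechet} is an equality for almost all $p,q>0$. Equality extends to all $p,q\ge0$ by taking decreasing limits, and it is automatic if $p<0$ or $q<0$. Thus $(f,g)$ has the law of $(f^*,g^*)$. In other words, $(\|x\|,t)$ has the law of $(a,\tau)$, and $(\|y\|,t)$ has the law of $(b,\tau)$. Since $\tau$ is strictly increasing, $F(\tau(u))=u$, and \eqref{eq:graph} follows.
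\end{proof}

For existence we use Helly's selection theorem \cite[Chapter VIII]{Natanson}: a uniformly bounded sequence of non-decreasing functions on an interval has a subsequence that converges at every point.

\begin{proposition}[Existence]\label{prop:existence}
Problem~\ref{prob:general} has a minimizer, and $\min J=\min K$, the latter taken over schedules. This value is finite if $\mu$ and $\nu$ have finite second moments.
\end{proposition}

\begin{proof}
Put $L=t_f-1/r>0$. The function $u\mapsto L/2+u/r$ is a schedule, of cost at most $\frac2L\int(a^2+b^2)\,d\lambda$. This is finite when the second moments are. By Helly's theorem, some minimizing sequence for $K$ converges pointwise. Its limit $\tau^*$ satisfies \eqref{eq:schedule}, and it minimizes $K$ by Fatou's lemma.

By Lemma~\ref{lem:sort}, every admissible $\pi$ has $J(\pi)\ge K(\tau^*)$. It remains to attain this bound. In Problem~$1'$, take $\pi^*=(-a,b,\tau^*)_\sharp\lambda$. In general, let $\mu_\rho$ and $\nu_\rho$ be the regular conditional laws of $\mu$ and $\nu$ given that the norm equals $\rho$, and take
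\[
\pi^*=\int_0^1\mu_{a(u)}\otimes\nu_{b(u)}\otimes\delta_{\tau^*(u)}\,du.
\]
The marginals of $\pi^*$ are $\mu$, $\nu$ and $\tau^*_\sharp\lambda$, so it is admissible by Lemma~\ref{lem:rate}. Its cost is $K(\tau^*)$.
\end{proof}

\begin{proposition}[Uniqueness]\label{prop:uniqueness}
Problem~$1'$ has exactly one minimizer. It has the form
\[
\pi=(T^\X,T^\Y,\mathrm{Id})_\sharp\sigma,
\]
where $T^\X,T^\Y$ are non-increasing functions on $[0,t_f]$ and $\sigma$ has a density bounded by $r$.
\end{proposition}

\begin{proof}
Let $\pi$ be a minimizer, with $\sigma,\tau,F$ as in Lemma~\ref{lem:sort}. Then
\[
K(\tau)\le J(\pi)=\min K<\infty,
\]
so $\tau$ minimizes $K$ and \eqref{eq:graph} holds. Extend the bounded functions $a,b$ to $[0,1]$ by their one-sided limits. Since $x<0<y$, \eqref{eq:graph} gives the stated form of $\pi$, with the non-increasing maps
\[
T^\X=-a\circ F,\qquad T^\Y=b\circ F.
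\]
In particular, $\pi$ is determined by $\sigma=\tau_\sharp\lambda$.

Because $a,b>0$ on $(0,1)$, the integrand of $K$ is strictly convex in $\tau(u)$. If two minimizing schedules differed on a set of positive measure, their average would be a schedule of smaller cost. So $\tau$ is unique up to a null set, and $\pi$ is unique.
\end{proof}

This completes the proof of the theorem.

\begin{remark}[Generalization]
Suppose only that $\mu,\nu$ are probability measures on $\R^n$ with finite second moments and no mass at the toll. Then $\min K<\infty$ and $a,b>0$ still hold. The last proof therefore shows that all minimizers of Problem~\ref{prob:general} share one $t$-marginal and satisfy \eqref{eq:graph}. Conversely, an admissible plan that has this $t$-marginal and satisfies \eqref{eq:graph} costs $\min K$, and so is a minimizer. This recovers the radial reduction described in \cite{DSG}.
\end{remark}

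\section{Case studies: optimal schedules in 1D}\label{sec:cases}

In the setting of Problem~$1'$, the minimizer of $K$ can be written down. (A different construction, for regular densities, is given in \cite{SDG}.) With $L=t_f-1/r$ as before, the schedules are exactly the functions
\[
\tau(u)=\frac ur+w(u),\qquad w:(0,1)\to[0,L]\ \text{non-decreasing}.
\]
Here $w(u)$ measures the idle time of the toll before particle $u$ crosses. Minimizing over $w$ is a problem of isotonic regression, and we borrow from that subject the method of optimizing each level set separately; see, e.g., \cite{JMZ}.

\begin{proposition}[Formula]\label{prop:formula}
In Problem~$1'$, for each $s\in(0,L)$, let $m(s)$ be any minimizer on $[0,1]$ of the continuous function
\[
H_s(m)=\int_0^m\frac{a(u)^2}{(u/r+s)^2}\,du+\int_m^1\frac{b(u)^2}{(t_f-u/r-s)^2}\,du.
\]
Then $m(\cdot)$ is non-decreasing, and the optimal plan is $(-a,b,\tau^*)_\sharp\lambda$, where $\tau^*(u)=u/r+w^*(u)$ and $w^*(u)$ is the length of $\{s\in(0,L):m(s)<u\}$.
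\end{proposition}

\begin{proof}
For a schedule $\tau=u/r+w$, the integrand of $K$ equals
\[
\frac{a^2}{u/r+L}+\frac{b^2}{t_f-u/r}
+\int_{w}^{L}\frac{a^2\,ds}{(u/r+s)^2}
+\int_0^{w}\frac{b^2\,ds}{(t_f-u/r-s)^2}.
\]
The set $\{w\le s\}$ is an initial interval of $(0,1)$, so Tonelli's theorem gives
\begin{equation}\label{eq:levels}
K(\tau)=C+\int_0^L H_s\big(\lambda(w\le s)\big)\,ds,
\end{equation}
where $C$ is finite and independent of $\tau$.

For $s<s'$, the function $D=H_{s'}-H_s$ is strictly decreasing, and minimality gives $D(m(s'))\le D(m(s))$. Hence $m(s)\le m(s')$. It follows that $w^*(u)\le s$ if $u\le m(s)$, and $w^*(u)>s$ if $u>m(s+)$. So $\lambda(w^*\le s)=m(s)$ at every continuity point of $m$. The schedule $\tau^*$ thus minimizes the integrand in \eqref{eq:levels} for almost every $s$, and hence minimizes $K$. The corresponding plan is optimal by the proof of Proposition~\ref{prop:existence}.
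\end{proof}

Our first example is one where the constraint is inactive. For each $u$, the integrand of $K$ is smallest at the time $t_f\,a(u)/(a(u)+b(u))$, which corresponds to constant speed over the whole trip. Whenever this function is a schedule, it is the optimal one. For $t_f=1$ and $\mu,\nu$ uniform on $[-2,-1]$ and $[1,2]$, it equals $(1+u)/3$, which is a schedule exactly when $r\ge3$.

In our second example, $\mu=\delta_{-\alpha}$ and $\nu=\delta_\beta$ with $\alpha,\beta>0$. Then $H_s$ is strictly concave, with endpoint values
\[
H_s(0)=\frac{\beta^2}{(L-s)(t_f-s)},\qquad H_s(1)=\frac{\alpha^2}{s(s+1/r)}.
\]
These agree at a single $s_0\in(0,L)$, where $m(s)$ jumps from $0$ to $1$. Hence $w^*\equiv s_0$, and the toll runs at full rate on $[s_0,s_0+1/r]$.

This example also shows why we average schedules rather than plans. Every admissible plan here is of the form $\delta_{-\alpha}\otimes\delta_\beta\otimes\sigma$. All of them, and all their mixtures, lie on the graph of the same two constant maps. The mixture step of \cite{DSG} therefore cannot distinguish one $\sigma$ from another, whereas strict convexity in $\tau$ does.

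\section{Concluding Remarks}\label{sec:conclusion}

Labeling mass by order of crossing simplifies each step of the proof in \cite{DSG}. In Problem~$1'$, origin, destination and crossing time are functions on one interval, so there are no couplings to glue. Conditional laws enter only to restore directions in $\R^n$. Tightness, narrow closedness and lower semicontinuity on a space of measures give way to a pointwise limit of monotone functions. The cited rearrangement theorem is replaced by the elementary inequality \eqref{eq:frechet}. Finally, uniqueness follows from the strict convexity of $1/t$, with or without atoms.

The reduction relies on the toll being a single point, so that all the mass forms one queue. We make no claim about the tolls spread over curves or surfaces that are proposed in \cite{DSG}.

\begin{thebibliography}{99}

\bibitem{CSS}
S.~Cambanis, G.~Simons, and W.~Stout.
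Inequalities for $Ek(X,Y)$ when the marginals are fixed.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 36(4):285--294, 1976.

\bibitem{CJS}
G.~Carlier, C.~Jimenez, and F.~Santambrogio.
Optimal transportation with traffic congestion and Wardrop equilibria.
\emph{SIAM J. Control Optim.}, 47(3):1330--1350, 2008.

\bibitem{DJK}
A.~Dong, K.~H. Johansson, and J.~Karlsson.
Temporally flexible transport scheduling on networks with departure-arrival constriction and nodal capacity limits.
arXiv:2602.14652, 2026.

\bibitem{DSG}
A.~Dong, A.~Stephanovitch, and T.~T. Georgiou.
Monge-Kantorovich optimal transport through constrictions and flow-rate constraints.
arXiv:2212.14509, 2022.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}, 2nd edition, Chapter X. Cambridge University Press, 1952.

\bibitem{JMZ}
A.~I. Jordan, A.~M\"uhlemann, and J.~F. Ziegel.
Optimal solutions to the isotonic regression problem.
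arXiv:1904.04761, 2019.

\bibitem{KM}
J.~Korman and R.~J. McCann.
Optimal transportation with capacity constraints.
\emph{Trans. Amer. Math. Soc.}, 367:1501--1521, 2015.

\bibitem{McCann}
R.~J. McCann.
A convexity principle for interacting gases.
\emph{Adv. Math.}, 128(1):153--179, 1997.

\bibitem{Natanson}
I.~P. Natanson.
\emph{Theory of Functions of a Real Variable}, Volume I. Ungar, 1955.

\bibitem{PW}
C.~Perrin and M.~Westdickenberg.
One-dimensional granular system with memory effects.
arXiv:1703.05829, 2017.

\bibitem{SDG}
A.~Stephanovitch, A.~Dong, and T.~T. Georgiou.
Optimal transport through a toll station.
arXiv:2208.03587, 2022.

\end{thebibliography}

\end{document}
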